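\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\calclayout
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[A three-term rule for the $\beta$-Jacobi edge eigenvalues]{A three-term rule for the distribution of the $\beta$-Jacobi edge eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the $\beta$-Jacobi ensemble of $N$ eigenvalues with weight $x^{\lambda_1}(1-x)^{\lambda_2}$. Forrester and Kumar gave finite formulas, with recursively computable coefficients, for the distribution of the largest eigenvalue in three cases: $\lambda_2\in\mathbb Z_{\ge0}$; $\lambda_2+\beta/2\in\mathbb Z_{\ge0}$; and $\lambda_1\in\mathbb Z_{\ge0}$ with $\beta\in\mathbb Z_{>0}$. We give a short, self-contained proof. The three recursions, and the Gauss hypergeometric function of the second case, all come from one derivative-free three-term rule, obtained by a single integration by parts. No differential-difference system, Jack polynomials or matrix Frobenius solutions are needed. In the second case an explicit set of parameters with $N=1$ must be excluded, and we show that the formula is false there.
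\end{abstract}

\maketitle

\setcounter{section}{-1}
\section{Prologue}

Let $a,b>-1$ and $0<s<1$, and let $\langle g\rangle$ be the integral of $g$ over $(0,1)$ against $x^a(1-x)^b(1-sx)^\alpha$. The derivative of $x^{a+1}(1-x)^{b+1}(1-sx)^\alpha$ integrates to zero, so
$$
(a+b+\alpha+2)\langle x\rangle=(a+1)\langle 1\rangle+\alpha(1-s)\Big\langle \frac{x}{1-sx}\Big\rangle .
$$
At $\alpha=0$ the last term drops out, leaving the recurrence for Euler's beta integral. Aomoto \cite{Ao87} extended that recurrence to Selberg's integral in many variables.

The relation with all three terms also extends. The factor $\alpha$ in its last term then becomes $\alpha+r\beta/2$, where $r=0,1,2,\dots$ counts the variables that carry a factor $x/(1-sx)$. So the term drops out at $\alpha=0$ for $r=0$, and again at $\alpha=-\beta/2$ for $r=1$. This accounts for the first two families of formulas below. The third comes from the same relation on a shorter interval.

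\section{Introduction}

\subsection{The Jacobi ensemble}
Throughout, $N\ge1$, $\beta>0$, $\lambda_1,\lambda_2>-1$ and $\tau=\beta/2$. The probability that all eigenvalues of the $\beta$-Jacobi ensemble lie below $s\in(0,1)$ is
\begin{equation}\label{E}
E_N(s)=\frac1{J_N(\lambda_1,\lambda_2)}\int_{(0,s)^N}\prod_{l=1}^N x_l^{\lambda_1}(1-x_l)^{\lambda_2}\prod_{j<l}|x_j-x_l|^\beta\,dx,
\end{equation}
where $J_N(\lambda_1,\lambda_2)$ is the same integral over $(0,1)^N$. Selberg \cite{Se44} showed that
\begin{equation}\label{Sel}
J_N(a,b)=\prod_{j=0}^{N-1}\frac{\Gamma(a+1+j\tau)\,\Gamma(b+1+j\tau)\,\Gamma(1+(j+1)\tau)}{\Gamma(a+b+2+(N+j-1)\tau)\,\Gamma(1+\tau)}\qquad(a,b>-1).
\end{equation}
We use this only to write out one overall constant.

\subsection{Earlier work on the largest or smallest eigenvalue}
For $\beta=1$, $E_N$ gives the null distribution in Roy's largest root test \cite{Mu82}. The reflection $x\mapsto1-x$ interchanges $\lambda_1$ and $\lambda_2$ and turns the largest eigenvalue into the smallest, which is of interest in numerical linear algebra \cite{Du12}.

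Forrester and Kumar \cite{FK} found three parameter ranges in which $E_N$ has a finite form. Their derivation rests on the differential-difference system of \cite{Fo93}, which for $\beta=1$ goes back to Davis \cite{Da72}. In the second range it also quotes a hypergeometric evaluation from Kaneko's theory of Selberg integrals and Jack polynomials \cite{Ka93}. In the third range, even $\beta$ is treated through the Frobenius solutions of a Fuchsian matrix equation \cite{FR12}, with $\lambda_2$ generic or kept symbolic. General integer $\beta$ is treated by an induction on $N$, later extended to the other ordered eigenvalues in \cite{FK24}.

Forrester and Ito \cite{FI10} obtained derivative-free three-term relations for integrals of this type, and used them to compute the polynomials that occur in the first range. See \cite{It19} for $q$-analogues, and \cite{SV90} for the related hypergeometric solutions of the Knizhnik--Zamolodchikov equations.

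\subsection{The present study}
Put $\sigma=N(\lambda_1+1)+\tau N(N-1)$ and
\begin{equation}\label{f}
f(s)={}_2F_1\big(N\tau,\ \lambda_1+1+\tau(N-1);\ \lambda_1+2+\beta(N-1);\ s\big).
\end{equation}

\begin{theorem}
The following hold for $0<s<1$.
\begin{enumerate}
\item If $\lambda_2\in\mathbb Z_{\ge0}$, then
\begin{equation}\label{T1}
E_N(s)=s^\sigma\sum_{p=0}^{\lambda_2N}\gamma_ps^p .
\end{equation}
\item Let $\lambda_2=k-\tau>-1$ with $k\in\mathbb Z_{\ge0}$. Unless
\begin{equation}\label{X}
N=1,\qquad \tau\notin\mathbb Z\qquad\text{and}\qquad \tau-\lambda_1\in\{2,\dots,k+1\},
\end{equation}
there are polynomials $P,Q$ with $\deg P\le kN$, $\deg Q\le kN+1$, and $Q=0$ if $k=0$, such that
\begin{equation}\label{T2}
E_N(s)=s^\sigma\big(P(s)f(s)+Q(s)f'(s)\big).
\end{equation}
If \eqref{X} holds, no polynomials satisfy \eqref{T2}.
\item If $\lambda_1\in\mathbb Z_{\ge0}$ and $\beta\in\mathbb Z_{>0}$, then
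\begin{equation}\label{T3}
E_N(s)=1+\sum_{q=1}^N(1-s)^{q(\lambda_2+1)+\tau q(q-1)}\sum_{l=0}^{q\lambda_1+q(N-q)\beta}\gamma_{q,l}(1-s)^l .
\end{equation}
\end{enumerate}
The coefficients are computed by the explicit recursions of Section 2, in case \textup{(2)} up to the factor $J_N(\lambda_1,0)/J_N(\lambda_1,\lambda_2)$ given by \eqref{Sel}. The number of arithmetic operations is polynomial in $N$ and in the integer parameters of the case concerned.
\end{theorem}

This is the main result of \cite{FK}, with two changes in case (2). The bound on $\deg Q$ implies the bound $k(N+1)$ stated there. The exception \eqref{X} is not noted there, but cannot be avoided.

Our tool is the rule \eqref{rule} below. It is a variant, in a different basis, of relation (18) of Forrester and Ito \cite[Lemma 3.3]{FI10}, and we prove it from scratch by Aomoto's method. The ideas of integrating an ordered integral term by term, and of adding one variable at a time, are taken from \cite{FK}; the latter goes back to Davis (see \cite{FK24}). Our contribution is to show that this one rule suffices in all three ranges. The vanishing of one of its coefficients gives both the form \eqref{T2} and the identification of $f$. In the third range the rule needs no condition on the parity of $\beta$ or on the genericity of $\lambda_2$, and the limits of summation come from counting degrees.

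\section{Computation of the coefficients}

\subsection{The three-term rule}
Fix $n\ge1$, $a,b>-1$ and $0<s<1$. We use an interval $I$ and a linear function $y(x)=u-vx$, chosen in one of two ways:
$$
\text{(A)}\quad I=(0,1),\ \ y(x)=1-sx,\ \ \alpha\in\mathbb R;\qquad\quad
\text{(B)}\quad I=(0,s),\ \ y(x)=s-x,\ \ \alpha>0 .
$$
Put $\xi(x)=x/y(x)$ and
$$
W_\alpha=\prod_{l=1}^nx_l^a(1-x_l)^by(x_l)^\alpha\prod_{j<l}|x_j-x_l|^\beta .
$$
Define the triangular array
\begin{equation}\label{M}
M_{r,p}=M^{(\alpha)}_{r,p}=\int_{I^n}\xi(x_1)\cdots\xi(x_r)\;x_{r+1}\cdots x_{r+p}\;W_\alpha\,dx\qquad(r,p\ge0,\ r+p\le n).
\end{equation}
Since $W_\alpha$ is symmetric, it does not matter which variables carry the factors. We call $(M^{(\alpha)}_{0,p})_{p=0}^n$ the \emph{top row} at level $\alpha$. In setting (B) the top row is also defined at level $0$.

\begin{lemma}
For $r+p<n$,
\begin{equation}\label{rule}
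c_p\,M_{r,p+1}=d_{r+p}\,M_{r,p}+(\alpha+\tau r)\,y(1)\,M_{r+1,p},
\end{equation}
where $c_p=a+b+\alpha+2+\tau(2n-2-p)$ and $d_j=a+1+\tau(n-1-j)$.
\end{lemma}

\begin{proof}
Let $\psi(x)=x(1-x)$. Let $\Phi=\prod_{l=2}^n\phi_l(x_l)$, where $r$ of the functions $\phi_l$ equal $\xi$, $p$ of them equal $x$, and the other $n-1-r-p$ equal $1$. As a function of $x_1$, $\psi(x_1)W_\alpha$ is absolutely continuous and vanishes at both ends of $I$. Hence $\Phi\,\partial_{x_1}(\psi(x_1)W_\alpha)$ integrates to zero. Using $-v(1-x)=y(1)-y(x)$, this reads
\begin{equation}\label{ibp}
0=(a+1)M_{r,p}-(a+b+\alpha+2)M_{r,p+1}+\alpha\,y(1)M_{r+1,p}+\beta\sum_{l=2}^n\int_{I^n}\frac{\psi(x_1)}{x_1-x_l}\,\Phi W_\alpha\,dx .
\end{equation}
The last integrals converge absolutely, because their integrands depend on $x_1$ through $|x_1-x_l|^{\beta-1}$ times a bounded factor.

Average the $l$th integral with its image under $x_1\leftrightarrow x_l$. This replaces $\beta\psi(x_1)\phi_l(x_l)/(x_1-x_l)$ by $\tau$ times
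$$
\frac{\psi(x_1)\phi_l(x_l)-\psi(x_l)\phi_l(x_1)}{x_1-x_l}=
\begin{cases}
1-x_1-x_l,&\phi_l=1,\\
-x_1x_l,&\phi_l=x,\\
y(1)\xi(x_1)\xi(x_l)-x_1\xi(x_l)-\xi(x_1)x_l,&\phi_l=\xi .
\end{cases}
$$
For the third line, note that $\psi=\xi\cdot(1-x)y$ and that $(1-x)y(x)$ has difference quotient $y(1)-y(x_1)-y(x_l)$. The last term of \eqref{ibp} therefore equals
$$
\tau(n-1-r-p)\big(M_{r,p}-2M_{r,p+1}\big)-\tau p\,M_{r,p+1}+\tau r\big(y(1)M_{r+1,p}-2M_{r,p+1}\big).
$$
Collecting terms gives \eqref{rule}.
\end{proof}

Successive levels are linked by the binomial theorem. The integrand of $M^{(\alpha)}_{r,0}$ is $x_1\cdots x_r\,y(x_{r+1})\cdots y(x_n)\,W_{\alpha-1}$, so
\begin{equation}\label{raise}
M^{(\alpha)}_{r,0}=\sum_{j=0}^{n-r}\binom{n-r}{j}u^{n-r-j}(-v)^j\,M^{(\alpha-1)}_{0,r+j}.
\end{equation}
Thus the top row at level $\alpha-1$ gives the column $p=0$ at level $\alpha$. If no $c_p$ vanishes, \eqref{rule} then fills in the columns $p=1,\dots,n$ in turn, as in Pascal's triangle. We call this procedure a \emph{sweep}.

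Each of $u$, $v$, $y(1)$ has degree at most one in $s$. By induction on $p$, the sweep expresses $M^{(\alpha)}_{r,p}$ in terms of the previous top row with coefficients of degree at most $n-r$. In particular:
\begin{equation}\label{deg}
\text{\emph{a sweep multiplies the top row by a matrix of polynomials in $s$ of degree at most $n$.}}
\end{equation}
Since $c_p\ge a+b+2+\alpha+\tau(n-1)$ for $p<n$, all the divisors are positive when $\alpha\ge0$, and also when $\alpha\ge-\tau$ and $n\ge2$.

\subsection{Cases (1) and (2)}
We work in setting (A). The substitution $x_l\mapsto sx_l$ in \eqref{E} gives
\begin{equation}\label{scale}
E_N(s)=\frac{s^\sigma}{J_N(\lambda_1,\lambda_2)}\,M^{(\lambda_2)}_{0,0}\qquad\text{with }(n,a,b)=(N,\lambda_1,0).
\end{equation}
It remains to find a level at which the sweeps can start. We keep $n,a,b$ general.

In case (1) we start at $\alpha=0$. Here $M_{0,0}=J_n(a,b)$, and \eqref{rule} with $r=0$ becomes $c_pM_{0,p+1}=d_pM_{0,p}$. So the top row consists of explicit constants. After $\lambda_2$ sweeps, \eqref{deg} shows that $M_{0,0}^{(\lambda_2)}$ is a polynomial of degree at most $\lambda_2n$. This proves \eqref{T1} and computes the $\gamma_p$, whose common factor is fixed by $\sum_p\gamma_p=1$.

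In case (2) we start at $\alpha=-\tau$. Write $F=M_{0,0}$ and $G=M_{1,0}$. These are analytic in $|s|<1$, and $\partial_sW_{-\tau}=\tau\sum_l\xi(x_l)W_{-\tau}$ gives $F'=n\tau G$. The rule with $r=1$ and with $r=0$ reads
\begin{equation}\label{start}
c_pM_{1,p+1}=d_{p+1}M_{1,p},\qquad c_pM_{0,p+1}=d_pM_{0,p}-\tau(1-s)M_{1,p}.
\end{equation}
Suppose $n\ge2$, so that all $c_p>0$. By the first relation, every $M_{1,p}$ is an explicit constant multiple of $F'$. By the second, every $M_{0,p}$ is an explicit constant linear combination of $F$ and $(1-s)F'$. After $k$ sweeps, \eqref{deg} gives
\begin{equation}\label{PQ}
M^{(k-\tau)}_{0,0}=PF+QF',\qquad \deg P\le kn,\quad\deg Q\le kn+1,
\end{equation}
with $(P,Q)=(1,0)$ if $k=0$. The same holds for $n=1$ provided the divisors used are nonzero. These are $a+b+2-\tau+j$ for $0\le j<k$, since at the last level only \eqref{raise} is needed.

The same two relations identify $F$, for every $n\ge1$. Put
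$$
A=a+1+\tau(n-1),\qquad C=a+b+2+2\tau(n-1).
$$
At $p=0$ they say
$$
(C-\tau)M_{1,1}=(A-\tau)G,\qquad (C-\tau)M_{0,1}=AF-\tau(1-s)G .
$$
Differentiating $M_{0,1}$ under the integral sign and using $sx\,\xi(x)=\xi(x)-x$ gives
$$
sM_{0,1}'+\tau M_{0,1}=\tau G+\tau(n-1)sM_{1,1}.
$$
(For $n=1$ the terms and the relation involving $M_{1,1}$ are absent.) Multiply this by $C-\tau$, substitute the two relations, and use $F'=n\tau G$. The result is
$$
AF=s(1-s)G'+\big(C-(A+n\tau+1)s\big)G .
$$
Multiplied by $n\tau$, this is Gauss's hypergeometric equation for $F$. As $F$ is analytic at $0$ and $C>0$, comparing Taylor coefficients gives
\begin{equation}\label{Gauss}
F(s)=J_n(a,b)\;{}_2F_1(n\tau,A;C;s).
\end{equation}

For $(n,a,b)=(N,\lambda_1,0)$ this is $J_N(\lambda_1,0)f(s)$. So \eqref{scale} and \eqref{PQ} prove \eqref{T2} and compute $P$ and $Q$, except when $N=1$ and $\tau-\lambda_1\in\{2,\dots,k+1\}$. Those values are settled in the Appendix.

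\subsection{Case (3)}
We first prove the form \eqref{T3}. Put $t_l=1-x_l$ and $t_0=1-s$, and order the variables. Then $E_N$ is a constant multiple of
$$
\int_{t_0<t_1<\dots<t_N<1}\Pi(t)\prod_{l=1}^Nt_l^{\lambda_2}\,dt,\qquad
\Pi(t)=\prod_{l=1}^N(1-t_l)^{\lambda_1}\prod_{1\le j<l\le N}(t_l-t_j)^\beta,
$$
and $\Pi$ is a polynomial. Take one of its monomials $\prod_lt_l^{\kappa_l}$ and put $\nu_l=\lambda_2+1+\kappa_l>0$. Integrate over $t_N,t_{N-1},\dots,t_1$ in that order, using
\begin{equation}\label{power}
\int_t^1z^{\nu-1}\,dz=\frac{1-t^\nu}{\nu}\qquad(\nu>0).
\end{equation}
By induction, the integration over $t_l$ leaves a linear combination of $1$ and the powers $t_{l-1}^{\nu_l+\dots+\nu_q}$ with $l\le q\le N$. The final result is therefore a linear combination of $1$ and
$$
(1-s)^{q(\lambda_2+1)+\kappa_1+\dots+\kappa_q},\qquad 1\le q\le N .
$$

Now $\kappa_1+\dots+\kappa_q$ is the degree of the monomial in $t_1,\dots,t_q$. The factors $(t_l-t_j)^\beta$ with $j<l\le q$ contribute exactly $\tau q(q-1)$ to this degree. Those with $j\le q<l$ contribute between $0$ and $q(N-q)\beta$. The factors $(1-t_l)^{\lambda_1}$ with $l\le q$ contribute between $0$ and $q\lambda_1$, and no other factor contributes. These are the limits in \eqref{T3}. The constant term is $1$ because $E_N(s)\to1$ as $s\to1$.

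To compute the coefficients without expanding $\Pi$, use setting (B) with $(a,b)=(\lambda_1,\lambda_2)$. Write $m^{(\alpha)}_{n,p}(s)$ for the top row in $n$ variables. Splitting the integral according to which variable is largest gives
\begin{equation}\label{step}
m^{(0)}_{n+1,p}(s)=\int_0^sx^{\lambda_1}(1-x)^{\lambda_2}\Big(p\,x\,m^{(\beta)}_{n,p-1}(x)+(n+1-p)\,m^{(\beta)}_{n,p}(x)\Big)dx
\end{equation}
for $0\le p\le n+1$. Here terms with a zero prefactor are omitted, and $m^{(\beta)}_{0,0}=1$. Starting from $n=0$, we alternate \eqref{step}, which adds a variable, with $\beta$ sweeps, which raise the level from $0$ to $\beta$. All the divisors $c_p$ are positive.

At stage $n$ each entry is a finite linear combination of the powers $(1-s)^{q(\lambda_2+1)+l}$ with $0\le q\le n$ and $l\in\mathbb Z_{\ge0}$. Indeed, sweeps preserve this form by \eqref{deg}, and \eqref{step} is evaluated term by term by \eqref{power}. We end with
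$$
m^{(0)}_{N,0}=J_N(\lambda_1,\lambda_2)\,E_N,
$$
and dividing by the constant term gives $E_N$. Distinct powers of $1-s$ are linearly independent, so this is the expansion \eqref{T3}. If two exponents in \eqref{T3} coincide, only the sum of their coefficients is determined, and that sum is what we obtain.

A sweep increases $l$ by at most $n$, and \eqref{step} increases it by at most $\lambda_1+1$, so $l\le\sigma$ throughout. In all three cases, then, the number of steps and the number of coefficients carried are polynomially bounded. Together with the Appendix, this completes the proof of the Theorem. \qed

\medskip
As a check, the parameters $N=2$, $\beta=1$, $\lambda_1=0$, $\lambda_2=\frac12$ belong to both (2) and (3). Here $f=4/(1+\sqrt{1-s})^2$, and \eqref{start} gives a top row proportional to
$$
\Big(f,\quad \tfrac35f-\tfrac15(1-s)f',\quad \tfrac3{10}f-\tfrac15(1-s)f'\Big).
$$
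The two forms of the answer are
\begin{align*}
E_2(s)&=s^3\Big(\big(\tfrac52-3s+\tfrac34s^2\big)f+\tfrac12s(1-s)(2-s)f'\Big)\\
&=1-4(1-s)^{3/2}+4(1-s)^{5/2}-(1-s)^4 .
\end{align*}

\subsection{The density, and a faster sweep}
The following two remarks are not needed for the Theorem.

First, for $N\ge2$ the density of the largest eigenvalue is
$$
E_N'(s)=\frac{N\,s^{\sigma-1}(1-s)^{\lambda_2}}{J_N(\lambda_1,\lambda_2)}\,M^{(\lambda_2)}_{0,0},
$$
in setting (A) with $(n,a,b)=(N-1,\lambda_1,\beta)$. For these values every divisor in Section 2.2 is positive. So the last factor is computed directly, as a polynomial of degree at most $\lambda_2(N-1)$ in case (1), and by \eqref{PQ} and \eqref{Gauss} in case (2).

Second, a sweep applies \eqref{rule} $n(n+1)/2$ times, whereas the system used in \cite{FK} raises $\alpha$ in $n$ steps. That count can be recovered at the price of derivatives. In setting (A),
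$$
s\,\partial_sM_{0,p}=-\alpha\big(p(M_{1,p-1}-M_{0,p})+(n-p)sM_{1,p}\big).
$$
By \eqref{rule}, $R_p:=c_pM_{0,p+1}-d_pM_{0,p}$ equals $\alpha(1-s)M_{1,p}$. Hence
$$
(n-p)sR_p+pR_{p-1}=(1-s)(\alpha p-s\,\partial_s)M_{0,p}.
$$
When the $c_p$ are nonzero, this generates the top row from $M_{0,0}$ in $n$ steps, and \eqref{raise} with $r=0$ then gives the next $M_{0,0}$. It also covers setting (B): under $x_l\mapsto sx_l$ the top row there becomes, up to powers of $s$, that of (A) with $b$ and $\alpha$ interchanged.

\appendix
\section*{Appendix}
It remains to treat case (2) when $N=1$ and $\tau=\lambda_1+2+j$ for an integer $j$ with $0\le j<k$. By \eqref{Gauss},
$$
s^{\lambda_1+1}f(s)=(\lambda_1+1)\int_0^sx^{\lambda_1}(1-x)^{-\tau}\,dx ,
$$
and differentiating gives
$$
1=(1-s)^\tau\Big(f+\frac{s}{\lambda_1+1}f'\Big).
$$

Suppose $\tau$ is an integer. Then $\lambda_2=k-\tau$ is a non-negative integer, and case (1) computes $s^{-\sigma}E_1$ as a polynomial of degree at most $k-\tau$. Multiplying the last identity by this polynomial gives \eqref{T2}, with $\deg P\le k$ and $\deg Q\le k+1$.

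Suppose $\tau$ is not an integer, which is the situation \eqref{X}. Euler's transformation
$$
{}_2F_1(a,b;c;s)=(1-s)^{c-a-b}\,{}_2F_1(c-a,c-b;c;s)
$$
gives $f=(1-s)^{1-\tau}\,{}_2F_1(-j,1;\lambda_1+2;s)$, and this last series terminates. So for any polynomials $P,Q$, the function $Pf+Qf'$ is $(1-s)^{-\tau}$ times a polynomial. As $s\to1$ it tends to $0$ or $\pm\infty$, whereas $E_1(s)\to1$. Hence \eqref{T2} is impossible.

For example, $\beta=3$ and $\lambda_1=\lambda_2=-\frac12$ give $f=(1-s)^{-1/2}$, while $E_1(s)=\frac2\pi\arcsin\sqrt s$.

\end{document}
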